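# Using Multiple Controls to Offset Effect Heterogeneity: Exact Thresholds in Sensitivity Analysis for the Effect on the Treated

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matched observational study, an odds ratio above $\Gamma$ refutes the hypothesis of no effect when hidden bias is at most $\Gamma$. It need not show that the average effect on the treated is positive. This paper determines how large the odds ratio must be for that conclusion when each treated unit has $k$ controls. With independently sampled units, the threshold over all tests is
$$\Gamma\Big(\frac{1+r^k}{1-r^k}\Big)^2,\qquad r=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.$$
It equals $\Gamma^2$ for pairs and falls geometrically to $\Gamma$. We also find the exact threshold for design-based inference, which is finite if and only if $k>\Gamma$. Explicit tests attain both thresholds for real-valued outcomes. The minimax gap between a confidence limit and the sharp population bound is exactly $r^k$ for binary outcomes and of order $1/k$ for bounded outcomes. A recent test for combining randomized and observational studies makes no allowance of this kind. We show that it is invalid for every $k$ and every $\Gamma>1$, and we give replacements.

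*Keywords:* Chebyshev polynomials, design sensitivity, effect heterogeneity, matching, unmeasured confounding.

## 1 Introduction

### 1.1 Hidden bias and heterogeneous effects

A sensitivity analysis asks whether an association could be the product of hidden bias of a given size. In the model of Rosenbaum (1987), matched units may differ in their odds of treatment by a factor of at most $\Gamma$. The classical analysis tests a constant effect, and it centers each matched set at its worst-case expectation (Gastwirth, Krieger and Rosenbaum, 2000).

A constant effect is an unsuitable premise when an observational study (OS) is combined with a randomized controlled trial (RCT), because the OS is there to reach units whose effects may differ from those in the trial. Yu, Karmakar, Vandeleest and Schwarz (2024) therefore target the average treatment effect on the observational treated population (ATOT). They keep the classical centering, and their design leaves the number of controls per treated unit to the investigator. This suggests a question: how much does it cost to pass from a constant effect to the ATOT, and how does the cost depend on the number of controls?

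One line of earlier work concerns the average effect over all matched units, treated and control. For that estimand, Fogarty (2020) showed that the classical centering is valid in pairs. Fogarty (2023) showed that it fails with $k\ge2$ controls, and gave a valid test whose inflated parameter rises from $\Gamma$ to $\Gamma^2$ as $k$ grows. A second line concerns the treated units. Rosenbaum (2002) studies attributable effects when effects are nonnegative, and Wilson (2026) studies pairs with binary outcomes without that restriction. A third line gives sharp population bounds and estimates them by smoothing over covariates (Yadlowsky et al., 2022). Rosenbaum (2013) examines the value of multiple controls under constant effects. To our knowledge, the best guarantee for the ATOT from sets of a fixed size has not been determined.

We determine it exactly, with and without independence inside matched sets (Theorems 1 and 2). The pattern is the reverse of that in Fogarty's tests: pairs are the most costly design, and the cost vanishes geometrically in $k$. The classical statistic needs an inflation of order at least $1/k$ (Proposition 1), so new statistics are required (Theorem 3). Theorem 4 treats confidence limits.

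Our tools have precedents. Polynomial approximation and moment problems yield bounds on average effects in fixed effects logit models (Davezies, D'Haultfœuille and Laage, 2021) and under limited overlap (Lee and Weidner, 2021). Lower bounds by moment matching appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The device of hiding a mixture in a covariate with many levels follows Robins and Ritov (1997).

### 1.2 An example with matched pairs

Consider a binary outcome and two covariate strata.

| Share of treated units | Risk of controls | Risk of treated units, if untreated | Risk of treated units |
|---|---|---|---|
| 1/4 | 1/5 | 1/3 | 0 |
| 3/4 | 4/5 | 8/9 | 1 |

The hidden bias is $\Gamma=2$ in both strata, and the ATOT is $-\frac14\cdot\frac13+\frac34\cdot\frac19=0$. Yet the treated unit alone has the event in $3/20$ of the pairs, and the control alone in $1/20$. The odds ratio is 3, so a large study analyzed at $\Gamma=2$ reports a positive ATOT. Our results show that at $\Gamma=2$ the odds ratio must exceed 4 with one control, 2.25 with two, and about 2.04 with three.

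## 2 Notation and Framework

There are $I$ independent and identically distributed sets, exactly matched on a covariate $X$. Each set has one treated unit and $k$ controls. The potential outcomes $Y(0),Y(1)$ have finite second moments.

In a generic set, $T$ is the outcome of the treated unit and $C_1,\dots,C_k$ are the control outcomes, listed in random order. Let $C_0$ be the unobserved $Y(0)$ of the treated unit. The data are the $I$ copies of $(X,T,C_1,\dots,C_k)$, and the ATOT is
$$\beta^\star=E(T-C_0).$$
We fix $\Gamma>1$ and $\alpha\in(0,1)$, and consider two models.

**Assumption 1 (design-based model).** Given $X$ and all potential outcomes in the set, unit $j$ is the treated unit with probability $\eta_j$, where $\eta_j\le\Gamma\eta_{j'}$ for all $j,j'$.

**Assumption 2 (sampling model).** Given $X$, the treated unit and the controls are independent draws from the treated and untreated subpopulations with that covariate value. At each value of $X$, the odds of treatment given $(Y(0),Y(1))$ vary by a factor of at most $\Gamma$.

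Assumption 2 is the framework of Yu et al. (2024). It implies Assumption 1, with $\eta_j$ proportional to the odds of treatment of unit $j$. Assumption 1 allows any dependence among the units of a set. Neither model restricts how outcomes depend on $X$, which may be a label such as a family or a clinic.

We measure association by odds ratios. For a cutpoint $u$, let $N_u$ be the number of controls with $C_j>u$. In the sampling model, put $q=\Pr(T>u\mid X)$ and $p=\Pr(C_1>u\mid X)$. The association has *strength* $\omega\ge1$ if
$$q(1-p)\ge\omega\,p(1-q)\quad\text{for all }X\text{ and }u.\tag{1}$$
In the design-based model, it has strength $\omega$ if, for all $u$ and $m=1,\dots,k$,
$$(k+1-m)\Pr(T>u,\,N_u=m-1)\ge\omega\,m\Pr(T\le u,\,N_u=m).\tag{2}$$
Condition (1) implies (2). Both hold for a binary outcome with common odds ratio $\omega$, and for a shift of $\log\omega$ with logistic errors, whatever the intercepts of the sets.

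**Definition.** Fix one of the two models and restrict outcomes to $[0,1]$. The strength $\omega$ is *detectable* if there is a sequence of tests with two properties.

1. For every $I$, the test rejects with probability at most $\alpha$ whenever $\beta^\star\le0$.
2. For every $\delta>0$, its power tends to one uniformly over the populations in the model that have strength $\omega$ and $E(T-C_1)_+\ge\delta$.

The condition involving $\delta$ excludes populations in which nearly all outcomes are tied. Detectability is a minimax version of design sensitivity (Rosenbaum, 2004).

For Fisher's hypothesis of no effect, the corresponding threshold is $\Gamma$. Bias alone can produce strength $\Gamma$. Conversely, the score $(T-C_1)_+-\Gamma(C_1-T)_+$ has mean at most zero under Fisher's hypothesis, and mean at least $(1-\Gamma/\omega)\delta$ at strength $\omega>\Gamma$. Any excess over $\Gamma$ is thus the cost of effect heterogeneity.

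## 3 Design: How Many Controls Are Needed

### 3.1 The sampling model

Define
$$r=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad \Lambda^s_k=\Gamma\Big(\frac{1+r^k}{1-r^k}\Big)^2.\tag{3}$$

**Theorem 1.** *Under Assumption 2, every $\omega>\Lambda_k^s$ is detectable and no $\omega<\Lambda^s_k$ is detectable. In the latter case there is a $\delta>0$ such that, for every $I$, every level $\alpha$ test has worst-case power at most $\alpha$. This remains true when the alternatives are restricted to binary outcomes, no hidden bias and equality in (1).*

The first three values are
$$\Lambda_1^s=\Gamma^2,\qquad\Lambda_2^s=\frac{(\Gamma+1)^2}{4},\qquad\Lambda_3^s=\frac{\Gamma^2(\Gamma+3)^2}{(3\Gamma+1)^2},$$
and $\Lambda_k^s/\Gamma-1\sim4r^k$ as $k\to\infty$.

To see why $k$ matters, take a stratum with treated risk $q$ and control risk $p$. Had they been untreated, its treated units would have had risk at most
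$$h(p)=\frac{\Gamma p}{d(p)},\qquad d(p)=1+(\Gamma-1)p.$$
The smallest possible effect in the stratum is therefore
$$q-h(p)=\frac{q(1-p)-\Gamma p(1-q)}{d(p)}.\tag{4}$$
One control gives an unbiased estimate of the numerator. When effects differ in sign between strata, the weight $1/d(p)$ also matters. The remaining $k-1$ controls give unbiased estimates only of polynomials in $p$ of degree at most $k-1$. The threshold reflects the best relative approximation of $1/d$ by such a polynomial.

### 3.2 The design-based model

For $k\ge2$, the function $\tanh(kt)/\tanh t$ decreases strictly from $k$ to 1 on $t>0$. When $k>\Gamma$, define
$$\Lambda_k^d=\Gamma\coth^2(kt),\quad\text{where }t>0\text{ solves }\tanh(kt)=\Gamma\tanh t.\tag{5}$$
When $k\le\Gamma$, put $\Lambda_k^d=\infty$. Formula (3) has the same form $\Gamma\coth^2(kt)$, with $\tanh t=\Gamma^{-1/2}$.

**Theorem 2.** *Under Assumption 1, every $\omega>\Lambda^d_k$ is detectable. For every $\omega<\Lambda_k^d$, there is a population with binary outcomes, strength $\omega$ and $E(T-C_1)_+>0$ in which $\beta^\star<0$. Hence no such $\omega$ is detectable.*

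For example, $\Lambda_2^d=1/(2-\Gamma)$ for $\Gamma<2$, and $\Lambda_3^d=(3\Gamma-1)/\{\Gamma(3-\Gamma)\}$ for $\Gamma<3$. As $k\to\infty$,
$$\Lambda^d_k/\Gamma-1\sim4\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^k.\tag{6}$$
With $\Gamma$ or fewer controls, no odds ratio suffices by itself to establish the sign of the ATOT in this model.

## 4 Inference: Tests That Attain the Thresholds

We describe tests of $\beta^\star=\beta_0$ against larger values. Changing the sign of the outcomes gives the other direction.

### 4.1 The classical centering

For a working parameter $\Lambda\ge1$, let $\mu_\Lambda$ be the largest weighted mean of $(T-\beta_0,C_1,\dots,C_k)$ whose weights differ by a factor of at most $\Lambda$. The test in equation (3) of Yu et al. (2024) studentizes the average of the scores
$$\frac{k+1}{k}\,(T-\beta_0-\mu_\Lambda),\tag{7}$$
with $\Lambda=\Gamma$. Their Theorem 1 states that this test is valid for the ATOT.

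**Proposition 1.** *Suppose that $\Lambda(k\Lambda+1)/(\Lambda+k)<\Gamma^2$. There is a population satisfying Assumption 2, with binary outcomes and $\beta^\star=0$, in which the test based on (7) rejects $\beta_0=0$ with probability tending to one.*

The condition holds at $\Lambda=\Gamma$ for every $k$, so that theorem is false as stated. Solving the inequality shows that validity requires $\Lambda\ge\Gamma+(\Gamma^2-1)/(2k)$.

### 4.2 Two optimal scores

For the sampling model, let $\mathsf T_k$ be the Chebyshev polynomial, defined by $\mathsf T_k(\cos\theta)=\cos k\theta$. Put $\tau=(r^k+r^{-k})/2$ and
$$R(p)=\frac{\tau-\mathsf T_k(1-2p)}{(\tau+1)\,d(p)}=\sum_{n=0}^{k-1}b_n\,p^n(1-p)^{k-1-n}.$$
Since $\tau=\mathsf T_k\{(\Gamma+1)/(\Gamma-1)\}$, the numerator vanishes at the zero of $d$. Thus $R$ is a polynomial of degree $k-1$, and the last equality defines the $b_n$. With $b_{-1}=b_k=0$, define
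$$s(1,n)=\frac{b_n}{\binom kn},\qquad s(0,n)=-\frac{\Lambda_k^s\,b_{n-1}}{\binom kn},\qquad W^s(\beta_0)=\int_{\mathbb R}s\big(1\{T-\beta_0>u\},N_u\big)\,du.$$
The integral is a finite sum over the gaps between the ordered adjusted outcomes. For a binary outcome and $\beta_0=0$, it is a Mantel–Haenszel score centered at odds ratio $\Lambda^s_k$, with a weight that depends on the number of events in the set. Fogarty (2025) discusses other such weights for testing a sharp null. For pairs,
$$W^s(\beta_0)=\Gamma^{-1}(T-\beta_0-C_1)_+-\Gamma\,(C_1-T+\beta_0)_+,\tag{8}$$
which is a positive multiple of (7) at $\Lambda=\Gamma^2$.

For the design-based model, suppose $k>\Gamma$. Let $\gamma_m=\Gamma$ for odd $m$ and $\gamma_m=\Lambda_k^d$ for even $m$. Define
$$g_0=0,\qquad g_m=\frac{\gamma_m\,m}{k+1-m}(1-g_{m-1}),\quad m=1,\dots,k.\tag{9}$$
With the controls ordered as $C_{[1]}\ge\dots\ge C_{[k]}$, the score is
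$$W^d(\beta_0)=T-\beta_0-\sum_{n=1}^k(g_n-g_{n-1})\,C_{[n]}.$$
For instance, with $\Gamma=2$ and three controls, the treated outcome is compared with $(4C_{[1]}+C_{[2]}+C_{[3]})/6$.

**Theorem 3.** *Let $(W,\Lambda)=(W^s,\Lambda^s_k)$ under Assumption 2, or $(W,\Lambda)=(W^d,\Lambda_k^d)$ under Assumption 1 with $k>\Gamma$.*

*(a) For every $\beta_0$, $EW(\beta_0)\le\beta^\star-\beta_0$.*

*(b) At strength $\omega>\Lambda$, $EW(0)\ge c\,(1-\Lambda/\omega)\,E(T-C_1)_+$, where $c>0$ depends only on $k$ and $\Gamma$.*

The theorem does not require bounded outcomes. Part (a) is proved conditionally on $X$, so the number of controls may vary with $X$.

### 4.3 Combining the OS with an RCT

Let $\overline W$ and $\hat\sigma$ be the sample mean and standard deviation of the $I$ scores at $\beta_0$, and put $p^o_{\beta_0}=1-\Phi(\sqrt I\,\overline W/\hat\sigma)$. If $\hat\sigma=0$, put $p^o_{\beta_0}=1\{\overline W\le0\}$. By Theorem 3(a) and the central limit theorem, $\limsup_I\Pr(p^o_{\beta^\star}\le a)\le a$ for every $a\in(0,1)$.

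Let $p^r_{\beta_0}$ be a valid $p$-value for the same one-sided problem from an independent RCT, allowing a generalizability bias of at most $\Delta$. Fisher's combination, as used by Yu et al. (2024), then gives the asymptotically valid lower confidence limit
$$\inf\big\{\beta_0:\ p^o_{\beta_0}\,p^r_{\beta_0}\ge\exp(-\chi^2_{4;1-\alpha}/2)\big\}.$$
The trial cannot compensate for using (7) at $\Lambda=\Gamma$. In the population of Proposition 1 the OS $p$-value tends to zero, and hence so does the product.

### 4.4 Distance from the sharp bound

Consider the sampling model. For a distribution $F$, let $e(F)$ be its expectile, the unique root of
$$H(u)=\int\{\Gamma(c-u)_+-(u-c)_+\}\,dF(c).$$
If the conditional law $F_X$ of a control outcome were known, the sharp lower bound on the ATOT would be $\underline\beta=E\{T-e(F_X)\}$ (Yadlowsky et al., 2022).

Fix a set $\mathcal Y$ of possible outcomes. Call lower limits $\hat\beta_I$ *honest* if $\Pr(\hat\beta_I\le\beta^\star)\ge1-\alpha$ for every $I$ and every population with outcomes in $\mathcal Y$. Let $\varepsilon_k(\mathcal Y)$ be the infimum of those $\varepsilon$ for which some honest limits satisfy $\Pr(\hat\beta_I\ge\underline\beta-\varepsilon)\to1$ uniformly over these populations.

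**Theorem 4.** *Under Assumption 2, there is an absolute constant $c_0>0$ such that, for all $k\ge1$ and $\Gamma>1$,*
$$\varepsilon_k(\{0,1\})=r^k,\qquad\frac{c_0(\Gamma-1)}{\Gamma^2k}\le\varepsilon_k([0,1])\le\frac{\pi(\Gamma^2-1)}{2\Gamma k}.$$

For a binary outcome, each additional control multiplies the gap by $r$. The rate is slower for general outcomes because $e(F)$ has a kink where it crosses an atom of $F$. The limits that attain these bounds are constructed in the proof, and they use different scores from those of Section 4.2.

## 5 Numerical Comparison

Table 1 evaluates the formulas. The rows labeled "classical" give the value of $\Lambda$ below which Proposition 1 shows (7) to be invalid.

**Table 1.** Thresholds by number of controls.

| $\Gamma$ | | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|---|
| 2 | classical, at least | 4 | 2.89 | 2.56 | 2.41 | 2.32 |
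| | $\Lambda^s_k$ | 4 | 2.25 | 2.04 | 2.01 | 2.00 |
| | $\Lambda^d_k$ | $\infty$ | $\infty$ | 2.50 | 2.12 | 2.04 |
| 4 | classical, at least | 16 | 9.23 | 7.22 | 6.29 | 5.77 |
| | $\Lambda^s_k$ | 16 | 6.25 | 4.64 | 4.20 | 4.07 |
| | $\Lambda^d_k$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | 7.66 |

In the sampling model, a second control removes most of the cost at these values of $\Gamma$.

These are worst-case, large-sample comparisons. Other tests may do better against a particular alternative, or when outcomes depend smoothly on $X$. We have not optimized the variances of the scores, and we make no claim about detectability exactly at a threshold.

## 6 Implications for the Primate Study

Yu et al. (2024) study lactation and maternal weight in monkeys, with one OS control per treated unit. For weight at three months, they report sensitivity values of $\Gamma=1.23$ from the OS and $(\Delta,\Gamma)=(0.02,1.25)$ from the combined analysis.

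The data are confidential, but (8) allows a correction without them: a paired analysis run at $\Lambda$ is valid for the ATOT at $\Gamma=\sqrt\Lambda$. Taking their matching, covariate adjustment and RCT analysis as given, the values become $\Gamma\approx1.11$ and $(\Delta,\Gamma)\approx(0.02,1.12)$. By Proposition 1, the same calculations carry no general guarantee at any larger $\Gamma$. Their conclusions at $\Gamma=1$ are unaffected.

The correction could be avoided by assuming that individual effects are independent of treatment given $X$ throughout the OS. The ATOT would then equal the average effect over both members of the pairs, the estimand of Fogarty (2020). Yu et al. make this assumption only on the support shared with the trial.

# Supplementary Materials

## S1 Details of the constructions

### S1.1 Bounds within a stratum

Under Assumption 2, the likelihood ratio between the treated and untreated laws of the potential outcomes given $X$ is proportional to the odds of treatment. It therefore lies in $[a,\Gamma a]$ for some $a>0$. With $e=e(F_X)$, this gives
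$$E(C_0-e\mid X)\le aH(e)=0.$$
Equality holds when the ratio is proportional to $1+(\Gamma-1)1\{Y(0)>e\}$. That choice is compatible with any law of $T$, by taking $Y(1)$ independent of $Y(0)$ and of treatment given $X$. The expectile of a Bernoulli$(p)$ law is $h(p)$, so applying the bound to indicators gives
$$\Pr(C_0>u\mid X)\le h\{\Pr(C_1>u\mid X)\}.\tag{S1}$$

A *type* is a specification of one stratum. The binary type $(q,p)$ has $T\sim\text{Bernoulli}(q)$ and $C_j\sim\text{Bernoulli}(p)$ for $j\ge1$. A type is *extreme* if $EC_0$ equals the expectile, and *unbiased* if treatment is independent of the potential outcomes.

### S1.2 Divided differences

For points $x_0<\dots<x_n$, let $c_j=\prod_{l\ne j}|x_j-x_l|^{-1}$. The $n$th divided difference of a polynomial $f$ of degree less than $n$ is zero. Equivalently,
$$\sum_{j\text{ even}}c_jf(x_j)=\sum_{j\text{ odd}}c_jf(x_j).\tag{S2}$$

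### S1.3 Hiding the types

Given a finite mixture $P$ of types, draw types $\theta_1,\dots,\theta_L$ independently from it. Let $P^\theta$ be the population in which $X$ is uniform on $\{1,\dots,L\}$ and stratum $x$ has type $\theta_x$.

**Lemma S1.** *Suppose the mixtures $P_0$ and $P_1$ give the same law of $(T,C_1,\dots,C_k)$. For every test $\varphi$ based on $I$ sets,*
$$\big|E_\theta E_{P_0^\theta}\varphi-E_\theta E_{P_1^\theta}\varphi\big|\le I^2/L.$$
*As $L\to\infty$, the values of $\beta^\star$, $\underline\beta$ and $E(T-C_1)_+$ under $P_\ell^\theta$ converge in probability to their values under $P_\ell$.*

**Proof.** The $I$ sampled labels are distinct except with probability at most $I^2/L$. Given distinct labels, and averaging over $\theta$, the outcome vectors are independent draws from the common law. The second claim is the law of large numbers, since each quantity is an average over strata. Q.E.D.

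### S1.4 The design-based weights

For $\omega\ge1$, let $\gamma_m=\Gamma$ for odd $m$ and $\gamma_m=\omega$ for even $m$. Put $w_n=\binom kn/(\gamma_1\cdots\gamma_n)$ for $0\le n\le k$, and $w_{-1}=w_{k+1}=0$. Then
$$\frac{w_{m-1}}{w_m}=\frac{\gamma_m\,m}{k+1-m},\qquad m=0,\dots,k+1,\tag{S3}$$
where the last ratio is $\infty$. Let $D(\omega)=\sum_{n\text{ odd}}w_n-\sum_{n\text{ even}}w_n$.

**Lemma S2.** *If $\omega<\Lambda_k^d$, then $D(\omega)<0$. If $k>\Gamma$, then $D(\Lambda_k^d)=0$, and the sequence (9) satisfies $0\le g_n<1$ for $n<k$ and $g_k=1$.*

**Proof.** Write $z=(\Gamma\omega)^{-1/2}=\tanh t'$. Then $w_n=\binom knz^n$ for even $n$, and $w_n=\binom knz^n/(\Gamma z)$ for odd $n$. The ratio of the odd sum to the even sum is
$$\frac1{\Gamma z}\cdot\frac{(1+z)^k-(1-z)^k}{(1+z)^k+(1-z)^k}=\frac{\tanh(kt')}{\Gamma\tanh t'}.$$
For $k=1$ this is less than one. For $k\ge2$, its logarithmic derivative in $t'$ is $2k/\sinh(2kt')-2/\sinh(2t')<0$, so it decreases strictly from $k/\Gamma$ to $1/\Gamma$. It is therefore always less than one when $k\le\Gamma$.

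When $k>\Gamma$, the ratio equals one at the root $t$ in (5). This root corresponds to $\omega=\coth^2(t)/\Gamma=\Lambda_k^d$. Smaller values of $\omega$ give larger values of $t'$, and hence $D(\omega)<0$.

Now take $\omega=\Lambda_k^d$ and put $A_n=w_n(1-g_n)$. By (9) and (S3), $w_ng_n=A_{n-1}$ for $n\ge1$. Thus $A_n=w_n-A_{n-1}$, and
$$A_n=\sum_{0\le m\le n,\ m\equiv n\ (\mathrm{mod}\ 2)}(w_m-w_{m-1}).$$
Extending this sum over all $m\le k+1$ of the same parity gives $\pm D(\omega)=0$. For $n=k$ no term is added, so $A_k=0$ and $g_k=1$.

For $n<k$ at least one term is added. The ratios (S3) increase strictly along each parity class. If the first added term is nonnegative, then every term of $A_n$ is positive. Otherwise every added term is negative. In both cases $A_n>0$, which gives $g_n<1$ and $g_{n+1}>0$. Q.E.D.

To obtain (6), note that the root $t_k$ in (5) increases with $k$. Hence $1-\tanh(kt_k)$ is exponentially small, and by (5) so is $t_k-\operatorname{artanh}(1/\Gamma)$. Then (6) follows from $\coth^2(kt_k)-1\sim4e^{-2kt_k}$.

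## S2 Proofs of the technical results

### S2.1 Proof of Proposition 1

Take $\beta_0=0$. In a set with $m$ events, $\mu_\Lambda=\Lambda m/(\Lambda m+k+1-m)$.

The extreme types $(0,\epsilon)$ and $(1,1-\epsilon)$ have effects
$$-h(\epsilon)=-\Gamma\epsilon+O(\epsilon^2)\quad\text{and}\quad1-h(1-\epsilon)=\epsilon/\Gamma+O(\epsilon^2).$$
Mix them with weights proportional to $1-h(1-\epsilon)$ and $h(\epsilon)$, so that $\beta^\star=0$. The means of $T-\mu_\Lambda$ in the two types are
$$-\frac{k\epsilon\Lambda}{\Lambda+k}+O(\epsilon^2)\quad\text{and}\quad\frac{k\epsilon}{k\Lambda+1}+O(\epsilon^2).$$
The mean of (7) is therefore a positive multiple of
$$\frac{\Gamma^2}{k\Lambda+1}-\frac{\Lambda}{\Lambda+k}+O(\epsilon),$$
which is positive for a small fixed $\epsilon$. The scores are bounded and identically distributed, so the studentized mean tends to infinity. Q.E.D.

### S2.2 Proof of Theorem 3

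Every integrand below is bounded, and it vanishes when $u$ is below or above all the outcomes involved. Fubini's theorem therefore applies, and the scores have finite variance.

*The sampling score.* We have $|\mathsf T_k|\le1$ on $[-1,1]$ and $(\tau-1)/(\tau+1)=\Gamma/\Lambda$. Hence
$$\Gamma/\Lambda\le d(p)R(p)\le1,\qquad0\le p\le1.\tag{S4}$$
Fix $X$ and $u$, and write $q=\Pr(T-\beta_0>u\mid X)$ and $p=\Pr(C_1>u\mid X)$. Given $X$, the count $N_u$ is Binomial$(k,p)$ and independent of $T$. The conditional mean of the integrand of $W^s$ is thus
$$R(p)\{q(1-p)-\Lambda p(1-q)\}.\tag{S5}$$
Apply the upper bound in (S4) to the first term and the lower bound to the second. By (4) and (S1), the result is at most
$$q-h(p)\le q-\Pr(C_0>u\mid X).$$
The integral of the right side over $u$ is $E(T-\beta_0-C_0\mid X)$. This proves (a).

Since $d\le\Gamma$, (S4) also gives $R\ge1/\Lambda$. Under (1), with $\beta_0=0$, expression (S5) is at least $\Lambda^{-1}(1-\Lambda/\omega)q(1-p)$. As $E\int q(1-p)\,du=E(T-C_1)_+$, this proves (b).

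*The design-based score.* Because $g_0=0$ and $g_k=1$,
$$W^d(\beta_0)=\int\big(1\{T-\beta_0>u\}-g_{N_u}\big)du=T-C_0-\beta_0+\int\big(1\{C_0>u\}-g_{N_u}\big)du.$$
Condition on $X$ and all potential outcomes, and suppose that $m$ units have $Y(0)>u$. The last integrand is zero if $m=0$ or $m=k+1$. Otherwise, let $a=\min_j\eta_j$. Since $0\le g_n\le1$, its conditional mean is at most
$$a\{\Gamma m(1-g_{m-1})-(k+1-m)g_m\}=a\,m(1-g_{m-1})(\Gamma-\gamma_m)\le0.$$
This proves (a).

For (b), the integrand of $W^d(0)$ has mean
$$\sum_{m=1}^k\big\{(1-g_{m-1})\Pr(T>u,N_u=m-1)-g_m\Pr(T\le u,N_u=m)\big\}.$$
By (2) and (9), the second term in each summand is at most $\gamma_m/\omega\le\Lambda/\omega$ times the first. With $c=\min_{n<k}(1-g_n)>0$, the sum is at least
$$c(1-\Lambda/\omega)\Pr(T>u,N_u<k)\ge c(1-\Lambda/\omega)\Pr(C_1\le u<T).$$
Integrating over $u$ gives (b). Q.E.D.

### S2.3 Proof of Theorem 1

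For outcomes in $[0,1]$, we have $|W^s(0)|\le K$ for a constant $K$ depending on $k$ and $\Gamma$. Reject when $\overline W>K\{2\log(1/\alpha)/I\}^{1/2}$. By Theorem 3 and Hoeffding's inequality, this test has level $\alpha$, and its power tends to one uniformly when $\omega>\Lambda_k^s$.

Now let $\omega<\Lambda=\Lambda_k^s$. For nodes $p_0<\dots<p_k$ in $[0,1]$, with weights $c_j$ as in (S2), define
$$\Psi=\omega\sum_{j\text{ odd}}\frac{c_j}{d(p_j)}-\Gamma\sum_{j\text{ even}}\frac{c_j}{d(p_j)}.$$
At the nodes $p_j=\sin^2\{j\pi/(2k)\}$ we have $\mathsf T_k(1-2p_j)=(-1)^j$. So $d(p_j)R(p_j)$ equals $\Gamma/\Lambda$ for even $j$ and 1 for odd $j$. Applying (S2) to $R$ gives
$$\Psi=(\omega-\Lambda)\sum_{j\text{ odd}}\frac{c_j}{d(p_j)}<0.$$
By continuity, we may move $p_0$ and $p_k$ slightly into $(0,1)$ and keep $\Psi<0$. Fix such nodes and their weights, and define two mixtures by unnormalized masses.

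- The mixture $P_0$ puts mass $c_j/p_j$ on the extreme type $(0,p_j)$ for even $j$. It puts mass $\omega c_j/(1-p_j)$ on the extreme type $(1,p_j)$ for odd $j$.
- The mixture $P_1$ puts mass $c_j/p_j+\omega c_j/(1-p_j)$ on the unbiased type $(q_j,p_j)$ for even $j$, where $q_j/(1-q_j)=\omega p_j/(1-p_j)$.

By (4), the mass-weighted sum of the effects in $P_0$ is $\Psi<0$.

In $P_1$, type $j$ contributes mass $c_j/p_j$ with $T=0$ and mass $\omega c_j/(1-p_j)$ with $T=1$. The two mixtures therefore give the same mass to every outcome vector with $T=0$. Next consider a vector with $T=1$ and $n<k$ events among the controls. Its mass is
$$\omega\sum_jc_j\,p_j^n(1-p_j)^{k-1-n},$$
summed over odd $j$ in $P_0$ and over even $j$ in $P_1$. These sums agree by (S2).

Only the vector of all ones remains. Equalize its mass by adding the type $(1,1)$ to whichever mixture has less. This type has zero effect and satisfies (1) with equality.

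After normalization, $P_0$ and $P_1$ give the same outcome law, and $\beta^\star<0$ under $P_0$. Every type in $P_1$ is unbiased and satisfies (1) with equality. Let $2\delta=E_{P_1}(T-C_1)_+$, which is positive.

Fix $I$ and a level $\alpha$ test, and let $L\to\infty$ in Lemma S1. With probability tending to one, $P_0^\theta$ has $\beta^\star<0$ and $P_1^\theta$ has $E(T-C_1)_+\ge\delta$. The average rejection probability is at most $\alpha+o(1)$ under $P_0^\theta$, and hence under $P_1^\theta$. The infimum of the power over the stated alternatives is thus at most $\alpha$. Q.E.D.

### S2.4 Proof of Theorem 2

Detectability for $\omega>\Lambda_k^d$ follows as in Section S2.3, using $W^d$.

Let $\omega<\Lambda_k^d$, and take $w_n$ from Section S1.4. Choose an odd $m\le k+1$ with probability proportional to $w_{m-1}+w_m$. Give $m$ units the potential outcomes $(Y(0),Y(1))=(1,0)$, and give the others $(0,1)$. Let each unit of the first kind be $\Gamma$ times as likely to be treated as each unit of the second kind. Then Assumption 1 holds.

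By (S3), the treated unit is of the first kind with probability $w_{m-1}/(w_{m-1}+w_m)$. Consequently, the number $N$ of events among the controls has $\Pr(N=n)\propto w_n$. When $N$ is even, $T=0$ and the treated unit's effect is $-1$. When $N$ is odd, $T=1$ and its effect is $+1$. By Lemma S2,
$$\beta^\star=D(\omega)\Big/\sum_nw_n<0.$$

For $0\le u<1$, condition (2) holds with equality for even $m$ by (S3), and both sides vanish for odd $m$. Both sides also vanish for all other $u$.

Finally, mix in a small fraction of sets in which every unit has potential outcomes $(0,1)$. This preserves (2) and $\beta^\star<0$, and it ensures that $E(T-C_1)_+>0$. Q.E.D.

### S2.5 Proof of Theorem 4

Let $\mathcal E_k(f)$ be the error of best uniform approximation of a continuous $f$ on $[-1,1]$ by polynomials of degree at most $k$. We use four classical facts.

1. The error of the best approximation takes the values $\pm\mathcal E_k(f)$, with alternating signs, at $k+2$ points (Achieser, 1956, Chapter II).
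2. For $a>1$ and $f(z)=1/(a-z)$, $\mathcal E_k(f)=(a-\sqrt{a^2-1})^k/(a^2-1)$ (Chebyshev; see Achieser, 1956).
3. $\inf_{k\ge1}k\,\mathcal E_k(|z|)>0$ (Bernstein, 1914).
4. The indicator of a closed arc of $\mathbb R/\mathbb Z$ has a majorant that is a trigonometric polynomial of degree at most $k-1$ and whose integral exceeds the length of the arc by $1/k$ (Selberg; see Montgomery, 1994, Chapter 1). For $k=1$ a constant suffices.

*A general lower bound.* Let $F_z$, $z\in[-1,1]$, be laws on a finite subset of $\mathcal Y$ whose probabilities are affine in $z$. Put $f(z)=e(F_z)$. We claim that
$$\varepsilon_k(\mathcal Y)\ge2\mathcal E_k(f).\tag{S6}$$
Apply (S2) at the $k+2$ alternation points, and normalize the even and odd weights. This gives probability measures $\nu_0,\nu_1$ with equal moments up to order $k$. Label them so that $\int f\,d\nu_0-\int f\,d\nu_1=2\mathcal E_k(f)$.

Let $P_\ell$ mix, according to $\nu_\ell$, the extreme types with $T=1$ and control law $F_z$. The probability of any vector of control outcomes is a polynomial in $z$ of degree at most $k$, so Lemma S1 applies. Moreover, $\underline\beta(P_1)-\beta^\star(P_0)=2\mathcal E_k(f)$.

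If $\varepsilon<2\mathcal E_k(f)$, choose $b$ with $\beta^\star(P_0)<b<\underline\beta(P_1)-\varepsilon$. For honest limits, the event $\hat\beta_I\ge b$ has average probability at most $\alpha+o(1)$ under $P_0^\theta$ as $L\to\infty$. The same then holds under $P_1^\theta$. Thus the infimum of $\Pr(\hat\beta_I\ge\underline\beta-\varepsilon)$ over populations is at most $\alpha$ for every $I$. This proves (S6).

*A general upper bound.* Suppose a bounded statistic $G(C_1,\dots,C_k)$ satisfies
$$e(F)\le E_FG\le e(F)+\varepsilon\quad\text{for all }F\text{ on }\mathcal Y.\tag{S7}$$
The average of $T-G$, less a Hoeffding margin of order $I^{-1/2}$, is then an honest limit. It shows that $\varepsilon_k(\mathcal Y)\le\varepsilon$.

*Binary outcomes.* Put $p=(1-z)/2$ and $a=(\Gamma+1)/(\Gamma-1)$. Then
$$h(p)=\frac{\Gamma}{\Gamma-1}-\frac{a^2-1}{2(a-z)},\qquad a-\sqrt{a^2-1}=r.$$
By Fact 2, the best approximation error is $r^k/2$, so (S6) gives $\varepsilon_k\ge r^k$. Adding $r^k/2$ to the best approximation gives a polynomial in $p$ that lies between $h$ and $h+r^k$. Replacing each $p^j$ by $C_1\cdots C_j$ yields a statistic satisfying (S7) with $\varepsilon=r^k$.

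*Bounded outcomes, lower bound.* Let $v=(4\Gamma+1)/(4\Gamma+4)$. Let $F_z$ put masses $(1-z)/8$, $(1+z)/8$, $1/2$ and $1/4$ at the points $0$, $1/2$, $v$ and $1$. Then $H(v)=z/16$. The slope of $H$ is $-(3\Gamma+1)/4$ on $(1/2,v)$ and $-(\Gamma+3)/4$ on $(v,1)$. It follows that
$$e(F_z)=v+\frac{z_+}{4(\Gamma+3)}-\frac{(-z)_+}{4(3\Gamma+1)},$$
since this value stays in $(1/2,1)$. This is an affine function of $z$ plus
$$\frac{\Gamma-1}{4(\Gamma+3)(3\Gamma+1)}\,|z|.$$
Fact 3 and (S6) give the stated lower bound.

*Bounded outcomes, upper bound.* Put $y(\theta)=\{\Gamma-1+(\Gamma+1)\cos2\pi\theta\}/2$. Apply Fact 4 to the arc $\{\theta:y(\theta)\le0\}$, and average the majorant with its reflection $\theta\mapsto-\theta$. The result is a polynomial $Q(y)=\sum_{j<k}a_jy^j$ with $Q(y)\ge1\{y\le0\}$ on $[-1,\Gamma]$. Since $|y'|\le\pi(\Gamma+1)$,
$$\int_{-1}^{\Gamma}\big(Q(y)-1\{y\le0\}\big)\,dy\le\frac{\pi(\Gamma+1)}{2k}.\tag{S8}$$

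Let $F$ be a law on $[0,1]$ with mean $\mu$ and survival function $\bar F$. The function $H$ maps $[0,1]$ into $[-1,\Gamma]$ and is Lipschitz, with $-H'=1+(\Gamma-1)\bar F$ almost everywhere. The equation $H(e)=0$ can be written as
$$e(F)=\mu+(\Gamma-1)\int_0^1\bar F(u)\,1\{H(u)\le0\}\,du.$$
Define
$$G=C_1+(\Gamma-1)\int_0^11\{C_k>u\}\sum_{j<k}a_j\prod_{l=1}^j\{\Gamma(C_l-u)_+-(u-C_l)_+\}\,du.$$
By independence of the controls,
$$E_FG-e(F)=\int_0^1(\Gamma-1)\bar F(u)\,\big[Q(H(u))-1\{H(u)\le0\}\big]\,du\ge0.$$
We have $(\Gamma-1)\bar F\le(1-1/\Gamma)|H'|$. Substituting $y=H(u)$ and using (S8) bounds the integral by $\pi(\Gamma^2-1)/(2\Gamma k)$. Thus (S7) holds with this value of $\varepsilon$. Q.E.D.

## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica* 37.

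Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Fogarty, C. B. (2020). Studentized sensitivity analysis for the sample average treatment effect in paired observational studies. *Journal of the American Statistical Association* 115.

Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. *Biometrics* 79.

Fogarty, C. B. (2025). Tilted sensitivity analysis in matched observational studies. arXiv:2503.09736.

Gastwirth, J. L., Krieger, A. M. and Rosenbaum, P. R. (2000). Asymptotic separability in sensitivity analysis. *Journal of the Royal Statistical Society, Series B* 62.

Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

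Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Montgomery, H. L. (1994). *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika* 74.

Rosenbaum, P. R. (2002). Attributing effects to treatment in matched observational studies. *Journal of the American Statistical Association* 97.

Rosenbaum, P. R. (2004). Design sensitivity in observational studies. *Biometrika* 91.

Rosenbaum, P. R. (2013). Impact of multiple matched controls on design sensitivity in observational studies. *Biometrics* 69.

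Wilson, B. (2026). Randomization inference for matched pairs with binary outcomes. arXiv:2609.03227.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics* 50.

Yu, R., Karmakar, B., Vandeleest, J. and Schwarz, E. B. (2024). Using a two-parameter sensitivity analysis framework to efficiently combine randomized and non-randomized studies. arXiv:2412.03731.
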